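# An Elementary Exchange Proof of the Optimality Gap for FLOP-Aware Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude pruning under budgets on both nonzero weights (NNZ) and floating-point operations (FLOPs) is an integer program with two constraints. Meng, Chen, Benbaki and Mazumder (2024) bound its optimality gap by recovering a fractional optimum from a dual solution and rounding it. We give a short proof that uses no linear program, no optimal multiplier and no rounding. Start from ordinary magnitude pruning, and repeatedly make the exchange that loses the least magnitude per FLOP saved. One invariant and one inequality show that the first feasible mask has relative gap at most $f_{\max}/F$, where $f_{\max}$ is the largest cost of a parameter and $F$ is the FLOP budget. This sharpens the original bound and removes its dependence on the number of layers. We also give a short proof of the companion theorem on the cost of solving the dual.

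## 1 INTRODUCTION

A pruned network must often meet limits on memory and on computation at the same time. The FALCON framework of Meng et al. (2024) handles both limits through an integer linear program (ILP). Their main guarantee, Theorem 3.2 of that paper, turns an optimal dual solution into a feasible mask with relative gap at most $\max\{L/S,\,L_f/F\}$. Here $S$ and $F$ are the NNZ and FLOP budgets, $L$ is the number of groups of equal-cost parameters, and $L_f$ is the sum of the $L$ group costs. Their Theorem 3.1 bounds the time needed to solve the dual.

The ILP is a knapsack problem with a cardinality constraint. Existing routes to such a guarantee use either (i) rounding or (ii) Lagrangian patching.

The original proof is of the first kind. It separates cases according to which multipliers vanish, and recovers a fractional optimum from the KKT conditions and an auxiliary feasibility problem. It then merges fractional coordinates within each group, rounds down, and estimates the loss by strong duality. The merging step can be replaced by the standard fact that a vertex has at most two fractional coordinates (Caprara et al., 2000; Pritchard, 2010, Lemma 3; see Grandoni and Zenklusen, 2010, for matroids). That shortcut still calls an algorithm for the relaxation, such as those of Campello and Maculan (1988) or Megiddo and Tamir (1993). It also leaves an additive loss, to be made relative by complementary slackness and strong duality.

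Patching arguments compute an optimal multiplier, find Lagrangian maximizers on both sides of the budget, and connect them by exchanges (Ravi and Goemans, 1996; Berger et al., 2011; Doron-Arad et al., 2026).

In this paper, we show that the guarantee can be proved without solving either the primal or the dual. Charge a price $t$ per FLOP, and keep the $S$ parameters with the largest magnitude net of this charge. As the price rises, the retained set changes one exchange at a time. We observe that any such set that uses a fraction $\theta\le1$ of the FLOP budget attains at least a fraction $\theta$ of the optimum. It therefore suffices to stop at the first feasible set.

The ingredients are classical. The exchange rule is a parametric version of the ratio rule of Dantzig (1957), and Gabow and Tarjan (1984) use sequences of best exchanges for matroids. The upper bound obtained from a price goes back to Everett (1963). Our contribution is their combination into a direct proof of the relative bound.

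**Contributions**

- We prove the optimality-gap theorem from first principles, with the smaller bound $f_{\max}/F$ and without a dual solution as input. The whole proof is Appendix A.2, which does not depend on the other appendices.
- We show that no efficiency is lost. If an optimal dual solution is supplied, as in the original statement, the same guarantee takes $O(p\log p)$ time for $p$ parameters. This speed-up is the patching argument cited above, specialized to our setting.
- For completeness, we also prove the complexity theorem, replacing its recursive weighted-median selection by one greedy rule. The idea of selecting whole blocks is taken from Kaplan et al. (2018, Section 4.2). They, and earlier Frederickson and Johnson (1982), obtain faster selection by heavier means.

We treat only these two theorems. The first-order method and the experiments of Meng et al. (2024) are outside our scope.

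## 2 PROBLEM FORMULATION

Each parameter $i\in[p]$ has a magnitude $I_i\ge0$ and a FLOP cost $f_i>0$. The budgets are an integer $1\le S\le p$ and a real number $F>0$. The pruning problem is

$$
Q_I^*=\max_{z\in\{0,1\}^p}\ Q_I(z):=\sum_{i=1}^p I_iz_i
\quad\text{s.t.}\quad \sum_{i=1}^p f_iz_i\le F,\quad \sum_{i=1}^p z_i\le S.
\tag{ILP}
$$

We assume $Q_I^*>0$, so that the relative gap is defined. The dual of the linear relaxation is

$$
D^*=\min_{\lambda_1,\lambda_2\ge0}\ D(\lambda_1,\lambda_2):=S\lambda_1+F\lambda_2+\sum_{i=1}^p\max\{I_i-\lambda_1-f_i\lambda_2,\,0\}.
\tag{1}
$$

Running times count arithmetic operations and comparisons.

**Groups of equal cost**  We keep the structural hypothesis of Meng et al. (2024).

**Fact 2.1.** *The set $[p]$ is partitioned into $L$ nonempty groups, and every member of the $j$-th group has cost $f^j$.*

Put $L_f=\sum_{j=1}^L f^j$ and $f_{\max}=\max_i f_i$, so that $f_{\max}\le L_f$.

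**Dummy indices**  Add $S$ dummy indices with $I_i=f_i=0$. An *$S$-set* is a set of exactly $S$ indices, real or dummy. Its mask is the indicator vector of its real members. Write $I(A)=\sum_{i\in A}I_i$ and $f(A)=\sum_{i\in A}f_i$. Any support of size at most $S$ can be padded with dummies, so (ILP) asks for the $S$-set of largest $I(A)$ subject to $f(A)\le F$.

**Scores and top sets**  The *score* of index $i$ at price $t\ge0$ is $I_i-tf_i$. An $S$-set $A$ is *top at price $t$* if it maximizes the total score $I(A)-tf(A)$ among all $S$-sets. Equivalently, no index outside $A$ outscores an index inside:

$$
I_i-I_j\ \ge\ t\,(f_i-f_j)\qquad\text{for all } i\in A,\ j\notin A.
\tag{2}
$$

**A motivating example**  Let $S=2$ and $F=9$, and take four parameters with $(I_i,f_i)=(10,6),(8,5),(5,2),(2,1)$. At price $0$ the top set is $\{1,2\}$, whose cost $11$ exceeds the budget. At price $1$ the scores are $4,3,3,1$, so the feasible set $\{1,3\}$ is also top. No pair has total score above $7$, so no feasible pair has magnitude above $7+9=16$. The set $\{1,3\}$ uses $8/9$ of the budget and has magnitude $7+8\ge\frac89\cdot16$.

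## 3 MAGNITUDE PRUNING BY EXCHANGES

### 3.1 The Exchange Algorithm

Algorithm 1 starts from ordinary magnitude pruning and lowers the FLOP count at the cheapest available rate. The variable $t$ is used only in the analysis.

> **Algorithm 1: Pruning by exchanges**
>
> 1. Let $A$ consist of $S$ indices with the largest $I_i$. Set $t=0$.
> 2. While $f(A)>F$:
>    - Among pairs $i\in A$, $j\notin A$ with $f_i>f_j$, choose one minimizing $\rho=\dfrac{I_i-I_j}{f_i-f_j}$.
>    - Replace $i$ by $j$ in $A$, and set $t=\rho$.
> 3. Return the mask $\hat z$ of $A$.

### 3.2 Solving the Dual Problem

Meng et al. (2024) solve (1) by golden-section search on

$$
g(t):=\min_{\lambda_1\ge0}D(\lambda_1,t).
$$

The search starts from $[t_-,t_+]=[0,\Lambda]$, where $\Lambda=\max_{i\in[p]}I_i/f_i$. Each iteration compares $g$ at the two golden-section points $u<v$ of the interval. It keeps $[t_-,v]$ if $g(u)\le g(v)$, and $[u,t_+]$ otherwise.

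As in their analysis, the result is *$\varepsilon$-accurate* when the interval contains a minimizer of $g$ and has length at most $\varepsilon$. Also as there, $\Lambda$ is treated as a constant. To make it explicit, read $\log(2+\Lambda/\varepsilon)$ for $\log(1/\varepsilon)$ below.

### 3.3 Theoretical Results

The two theorems are numbered as in Meng et al. (2024). All proofs are in Appendix A.

**Theorem 3.1.** *Under Fact 2.1, after $O(p\log p)$ preprocessing, each iteration of the golden-section search takes $O(L\log(2L)\log(2S))$ time, which is $O(L(\log p)^2)$. An $\varepsilon$-accurate solution of (1) is found in $O\big(p\log p+L(\log p)^2\log(1/\varepsilon)\big)$ time.*

The next theorem is the main result.

**Theorem 3.2.** *Under Fact 2.1, Algorithm 1 stops after at most $SL$ exchanges and returns a feasible solution $\hat z$ of (ILP) with*

$$
\frac{Q_I^*-Q_I(\hat z)}{Q_I^*}\ \le\ \frac{f_{\max}}{F}\ \le\ \max\Big\{\frac LS,\ \frac{L_f}{F}\Big\}.
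\tag{3}
$$

Ties may be broken arbitrarily. Fact 2.1 is needed only to count the exchanges and to state the last inequality. The following proposition adds explicit running times, which the original theorem does not state, and compares the mask with the dual optimum.

**Proposition 3.3.**

1. *Under Fact 2.1, Algorithm 1 can be run in $O(p\log p+SL^3)$ time.*
2. *Given an optimal solution of (1), a feasible mask satisfying (3) can be computed in $O(p\log p)$ time.*
3. *Both masks also satisfy (3) with $D^*$ in place of $Q_I^*$.*

## 4 Conclusions and Discussion

The optimality gap for FLOP-aware magnitude pruning follows from two facts. A feasible top set loses at most the fraction of the FLOP budget that it leaves unused. Single exchanges reach a top set that is either optimal or leaves less than the cost of one parameter unused. This explains why neither the NNZ budget nor the number of layers has to appear in the bound.

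The argument relies on having a single price. We do not address several weighted budgets.

## A Proofs of the Theorems and Auxiliary Results

### A.1 Proof of Theorem 3.1

**A formula for $g$.** For every $S$-set $B$ and all $\mu,t\ge0$,

$$
I(B)+t\big(F-f(B)\big)=S\mu+Ft+\sum_{i\in B}(I_i-tf_i-\mu)\ \le\ D(\mu,t),
$$

since a dummy contributes $-\mu\le0$ to the sum. Equality holds when $B$ is top at price $t$ and $\mu$ is its smallest score. This $\mu$ is nonnegative because the $S$ dummies have score $0$. Hence

$$
g(t)=\max_{|B|=S}\ \big\{I(B)+t\,(F-f(B))\big\}.
\tag{4}
$$

In particular $g$ is convex, and a top set supplies both $g(t)$ and a minimizing $\lambda_1$.

**Finding a top set.** Sort each group by decreasing $I_i$ and store its prefix sums, in $O(p\log p)$ total time. With the dummies, this gives $m=L+1$ lists, each sorted by score at every price.

> **Algorithm 2: Selecting a top set**
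>
> Set $k=S$. For $b=2^{\lceil\log_2S\rceil},\dots,4,2,1$, repeat the following while $k>m(b-1)$:
>
> - Among lists with at least $b$ unselected entries, choose one whose $b$-th unselected entry has the highest score.
> - Select the first $b$ unselected entries of that list, and decrease $k$ by $b$.

At each step there are $p+k>m(b-1)$ unselected entries, so some list is eligible. Let $x$ be the score of the chosen $b$-th entry. Every other list has at most $b-1$ unselected entries with score above $x$. These entries and the chosen block number at most

$$
b+(m-1)(b-1)=m(b-1)+1\le k.
$$

They all have score at least $x$, and no other unselected entry has score above $x$. So the block belongs to some choice of $k$ best unselected entries. By induction, the selected entries together with $k$ best unselected entries always form a top set. The round $b=1$ ends with $k=0$, so the output is top.

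Round $b$ starts with $k\le m(2b-1)$. In the first round this holds because $S\le b$, and later it is the stopping condition of the previous round. Thus each round has at most $m$ steps. A binary heap with one key per eligible list, rebuilt in each round, performs them in $O(m\log m)$ time. The total score and the smallest score of the output are then read from the selected prefixes in $O(m)$ time. One evaluation of $g$ therefore costs $O(L\log(2L)\log(2S))$.

**The search.** For $t\ge\Lambda$ no score is positive, so $g(t)=Ft$. Hence $[0,\Lambda]$ contains a minimizer of $g$. By convexity, each iteration keeps a minimizer in the interval. It also multiplies the length by $(\sqrt5-1)/2$, so $O(\log(2+\Lambda/\varepsilon))$ iterations suffice. ∎

### A.2 Proof of Theorem 3.2

**Termination.** While $f(A)>F$, the set $A$ contains a real index and so omits a dummy. Thus an admissible pair exists. Each exchange replaces an index by a strictly cheaper one, and there are at most $L+1$ distinct costs. Each of the $S$ places in $A$ therefore changes at most $L$ times.

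If no exchange occurs, $A$ is feasible and maximizes $I$ over all $S$-sets, so the gap is zero. Otherwise the last exchange saves at most $f_{\max}$, and the final set satisfies

$$
F-f_{\max}<f(A)\le F.
\tag{5}
$$

**Invariant: $t\ge0$, and $A$ is top at price $t$.** This holds initially. Suppose it holds before an exchange with ratio $\rho$. The inequalities (2) with $f_i>f_j$ give $t\le\rho$, and they still hold at price $\rho$ because $\rho$ is the smallest ratio. Those with $f_i\le f_j$ remain true when the price rises. So $A$ is top at price $\rho$. The two exchanged indices have equal scores at that price, so the new set is top as well.

**The gap.** Let $R=I(A)-tf(A)$ be the total score of the final set. Comparing $A$ with the set of all dummies gives $R\ge0$. Comparing it with an optimal $S$-set $B$ gives $Q_I^*=I(B)\le R+tf(B)\le R+tF$. Since $f(A)\le F$,

$$
Q_I(\hat z)=R+tf(A)\ \ge\ \frac{f(A)}{F}\,(R+tF)\ \ge\ \frac{f(A)}{F}\,Q_I^*.
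\tag{6}
$$

By (5), the relative gap is at most $f_{\max}/F\le L_f/F$. ∎

### A.3 Proof of Proposition 3.3

**Part 1.** Use the $L+1$ sorted lists of Appendix A.1. Break the initial ties in list order, so that $A$ is a union of prefixes.

For two fixed lists with different costs, the denominator of $\rho$ is fixed. The best exchange between them removes the last retained entry of the costlier list and adds the first unretained entry of the cheaper list, when both exist. Such an exchange keeps $A$ a union of prefixes. Each of the at most $SL$ exchanges is thus found in $O(L^2)$ time.

**Part 2.** Let $t=\lambda_2^*$ be the given optimal FLOP multiplier. It minimizes $g$ on $[0,\infty)$. Sort the indices by decreasing score at price $t$, breaking ties once by increasing cost and once by decreasing cost. The first $S$ entries of the two orders give a cheapest top set $A^-$ and a costliest top set $A^+$.

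Near $t$, the finite maximum (4) is attained only by sets that are top at $t$, and the line of a set $B$ has slope $F-f(B)$. If $f(A^-)>F$, all these slopes are negative and $g$ is smaller just to the right of $t$. Hence $f(A^-)\le F$. If $t=0$, return the mask of $A^-$, which is optimal.

If $t>0$, the same argument to the left of $t$ gives $f(A^+)\ge F$. Starting from $A^+$, replace members of $A^+\setminus A^-$ by members of $A^-\setminus A^+$, one at a time, until the cost is at most $F$. All the indices involved have the $S$-th largest score, so the set stays top. The final set satisfies (5), and the argument for (6) applies to it. The work is two sorts and one pass.

**Part 3.** By (4), the quantity $R+tF$ in (6) equals $g(t)$, which is at least $D^*$. So (6) also holds with $D^*$ in place of $Q_I^*$. In the cases where we returned a feasible top set at price $0$, its value is $g(0)\ge D^*$. ∎
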